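# Consistency of the weighted edge-count two-sample test for Gaussian functional data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Edge-count tests require only a distance, so they can be applied to curves and other infinite-dimensional objects. Their classical consistency theory, however, is finite-dimensional. We study these tests on the directed $k$-nearest neighbor graph of two Gaussian samples in a Hilbert space, with comparable sample sizes, total size $N$, and $k=o(N)$. The samples differ either by an arbitrary mean shift, or by a scale factor together with a possible Cameron–Martin shift. We prove that the weighted test of Chen, Chen and Su is consistent against all such alternatives, for every covariance operator, if and only if $k\ge N^{1/3-o(1)}$. For Brownian motion, every $k$ suffices. The weights were introduced to reduce variance, but here they are necessary for consistency: any other limiting weights give power tending to zero against some rescaling of Brownian motion. For fixed $k$, the same failure occurs on the $k$-MST, and it includes the Friedman–Rafsky test with unequal sample proportions.

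## 1 Introduction

An edge-count test joins similar observations in the pooled sample and rejects when too many edges stay within the samples. Friedman and Rafsky (1979) used the minimum spanning tree and the $k$-MST, the union of $k$ successive minimum spanning trees. Schilling (1986), who also considered weighted counts, and Henze (1988) used the $k$-nearest neighbor ($k$-NN) graph.

Chen, Chen and Su (2018) observed that enlarging one sample can lower the power of such a test. They traced this to an inflated variance and corrected it by weighting each within-sample count inversely to its sample size. Their *weighted edge-count test* is intended for object data as well as vectors. They proved its consistency for densities on $\mathbb R^d$ and left the choice of $k$ open.

In $\mathbb R^d$, consistency gives no guidance on the weights or on $k$, since the unweighted test with $k=1$ is already consistent (Henze, 1988; Henze and Penrose, 1999). Later work has treated null distributions on dense graphs (Zhu and Chen, 2024) and local power in fixed dimension (Bhattacharya, 2020; Kanekar, 2025). Chen (2026) obtained local power on the directed 1-NN graph for balanced isotropic Gaussian samples whose dimension is a small multiple of $\log N$.

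Infinite-dimensional data behave differently. Degrees are unbounded, and Lebesgue's density theorem can fail for a Gaussian measure (Preiss, 1981). This obstacle is well understood for nearest neighbor classification (Cérou and Guyader, 2006; Pestov, 2025). For testing, Chen and Friedman (2017) described how, in high dimension, a more dispersed sample finds its neighbors in the less dispersed one. The resulting loss of power has been studied with the sample sizes fixed and the dimension growing; see Sarkar, Biswas and Ghosh (2020). These results do not tell us whether more data eventually separate two fixed distributions of curves.

We answer this question on the $k$-NN graph for Gaussian changes in location and scale, with comparable sample sizes and $k=o(N)$.

- The weighted test detects every mean shift, for every covariance operator and every $k$.
- If $k=N^{\kappa+o(1)}$, it detects every variance ratio $v>1$ with $v>2(1-\kappa)/(1+\kappa)$, for every covariance operator. This bound is sharp. Thus a fixed $k$ guarantees detection of ratios above 2, and about $N^{1/3}$ neighbors are needed to guarantee detection of all ratios.
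- For Brownian motion it detects all ratios for every $k$, and no other limiting weights do so for any $k$.

The positive results on scale cannot come from a law of large numbers. For a range of variance ratios, almost every edge points into the less dispersed sample, and the weighted count has the same first-order limit as under the null. Consistency is then decided by a vanishing fraction of the edges. Our main step shows that these rare edges favor rejection, whatever the covariance operator.

Section 2 describes the failure of the unweighted test, and Section 3 states the main theorem. Section 4 treats locational and scale alternatives in turn. Section 5 gives the consequences for the $k$-MST. The longer proofs are in the appendices.

## 2 The problem

As an illustration, let sample 1 consist of $m$ standard Brownian paths on $[0,1]$, and let sample 2 consist of $n$ Brownian paths multiplied by $\sqrt2$. We use the $L^2$ distance and let $m\to\infty$ in two scenarios:

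- Scenario 1: $n=m$.
- Scenario 2: $n=2m$.

The two distributions are mutually singular. We will see that the power of the unweighted test on the $k$-NN graph tends to 1 in scenario 1 and to 0 in scenario 2.

We first fix the notation. The observations lie in an infinite-dimensional real separable Hilbert space. Let $\Sigma$ be an injective covariance operator with summable eigenvalues $\gamma_1\ge\gamma_2\ge\cdots>0$, and write $x_j$ for the coordinates of $x$ in an orthonormal eigenbasis. The two samples consist of $m$ and $n$ independent observations from
$$P=\mathcal N(0,\Sigma)\qquad\text{and}\qquad Q=\mathcal N(h,v\Sigma).$$
A *locational alternative* has $v=1$ and any $h\ne0$. A *scale alternative* has $v\neq1$ and $\sum_j h_j^2/\gamma_j<\infty$, which allows $h=0$. Exchanging the samples and translating replaces $v$ by $1/v$, so it is enough to analyze $v\geq1$.

Put $N=m+n$, $p=m/N$ and $q=n/N$. Throughout, $\Sigma$, $h$ and $v$ are fixed, and
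$$N\to\infty,\qquad p\to\lambda\in(0,1),\qquad 1\le k=o(N).$$
Constants $c,C>0$ do not depend on $N$.

The graph has an edge from each observation to each of its $k$ nearest neighbors. Let $R_1$ and $R_2$ count the edges within the two samples, and let $R_{12}=km-R_1$ count those from sample 1 to sample 2. We write $\mathbf E_0$ and $\mathbf{Var}_0$ for moments under the permutation null, and $\Pr$, $\mathbf E$, $\mathbf{Var}$ for the sampling distribution. For $a\in[0,1]$, set
$$R(a)=aR_1+(1-a)R_2,\qquad Z(a)=\frac{R(a)-\mathbf E_0R(a)}{\sqrt{\mathbf{Var}_0R(a)}}.$$
Here $\mathbf E_0R_1=km(m-1)/(N-1)$ and $\mathbf E_0R_2=kn(n-1)/(N-1)$. The test rejects when $Z(a)$ exceeds a fixed positive critical value. The unweighted test has $a=1/2$. The weighted test uses $R_w=R(q)$ and $Z_w=Z(q)$.

**Lemma 2.1.** *We have $\mathbf{Var}_0R_w=O(kN)$. Uniformly in $a$, $\mathbf{Var}_0R(a)$ is $o_P(kN^2)$, and it is at least $ckN$ with probability tending to one. Also, $\mathbf{Var}\,R_1$ and $\mathbf{Var}\,R_2$ are $o(kN^2)$.*

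*Proof.* Let $d_i$ be the total degree of node $i$, and fix $u>0$. Since $P$ and $Q$ have full support and $k=o(N)$, only $o_P(N)$ nodes emit an edge longer than $u$. If a node receives $t$ edges of length at most $u$, then $\binom t2$ pairs of observations are within distance $2u$. The expected fraction of such pairs tends to zero with $u$. Hence $\max_i d_i=o_P(N)$ and $\mathbf E\sum_i d_i^2=o(kN^2)$.

Deleting node $i$ and rebuilding the graph changes $R_1$ and $R_2$ by at most $d_i$. The Efron–Stein inequality gives the last assertion.

Let $\omega_{ij}\in\{0,1,2\}$ be the number of edges between $i$ and $j$. The permutation variance is a linear combination of $\sum\omega_{ij}^2$, $\sum d_i^2$ and $(\sum\omega_{ij})^2$ whose coefficients do not depend on the graph. The computation of Chen, Chen and Su (2018, proofs of Theorems 3.1 and 3.2) therefore gives
$$\mathbf{Var}_0R(a)=\frac{mn(m-1)(n-1)}{N(N-1)(N-2)(N-3)}\Big\{\sum_{i<j}\omega_{ij}^2+b_N(a)\Big(\sum_i d_i^2-4k^2N\Big)-\frac{2k^2N}{N-1}\Big\},$$
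where $b_N(a)=a^2\frac{m-2}{n-1}+(1-a)^2\frac{n-2}{m-1}-2a(1-a)$. We have $-1/(N-2)\le b_N(a)\le C$ and $b_N(q)\le0$. Also $kN\le\sum\omega_{ij}^2\le2kN$ and $\sum d_i^2\ge4k^2N$. The other assertions follow. ∎

Many standard processes satisfy
$$\gamma_j\sim c\,j^{-\alpha}\quad\text{for some }\alpha>1.\tag{1}$$
Brownian motion has $\alpha=2$. Define
$$\chi_\alpha(v)=\Big\{\frac{v(\alpha+1)^\alpha}{(\alpha+v)^\alpha}\Big\}^{1/(\alpha-1)}.$$
This function equals 1 at $v=1$, increases until $v=\alpha/(\alpha-1)$, and then decreases to zero. Let $v_\alpha>1$ be the other solution of $\chi_\alpha(v)=1$. For example, $v_2=4$.

**Theorem 2.2.** *Assume (1), $h=0$ and $1<v<v_\alpha$. Then $R_1/(kN)\to\lambda$ and $R_2/(kN)\to0$ in probability. If $a_N\to a<1-\lambda$, then $Z(a_N)\to-\infty$ in probability.*

The proof is in Appendix A. Taking $a=1/2$ and $\lambda=1/3$ gives the claim about scenario 2. Weights with $a>1-\lambda$ fail in the same way when sample 1 is the more dispersed one.

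## 3 Weighted edge-count test

Only the limiting weight $a=1-\lambda$ survives Theorem 2.2. For the weighted test the leading terms cancel exactly:
$$R_w-\mathbf E_0R_w=pR_2-qR_{12}+\frac{kmn}{N(N-1)}.\tag{2}$$
The last term is $O(k)=o(\sqrt{kN})$. In the setting of Theorem 2.2, both $R_2$ and $R_{12}$ are $o_P(kN)$, so even the sign of (2) is in question. Our main result settles it.

**Theorem 3.1.**

(i) *If $\liminf\log k/\log N\ge1/3$, then $Z_w\to\infty$ in probability for every $\Sigma$ and every locational or scale alternative.*

(ii) *Conversely, let $a_N\in[0,1]$ be deterministic. Suppose that, for every $\Sigma$, the test based on $Z(a_N)$ is consistent against every scale alternative with $h=0$. Then $a_N-q\to0$ and $\liminf\log k/\log N\ge1/3$.*

The proof is completed in Section 4.3.

**Remark 3.2.** Theorem 3.1 also holds if consistency means that the permutation $p$-value tends to zero. When $Z\to\pm\infty$, this follows from Chebyshev's inequality. The only other case in the proof is $Z\le o_P(1)$. When $p$ stays away from 0 and 1, every quadratic polynomial $f$ in the labels satisfies $\mathbf E_0f^4\le C(\mathbf E_0f^2)^2$. This is the hypercontractive inequality implied by Lee and Yau (1998). By the Paley–Zygmund inequality, $\{Z>c\}$ then has permutation probability at least $c$, so the $p$-value stays away from zero.

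## 4 Power analysis

### 4.1 Locational alternatives

**Theorem 4.1.** *For every $\Sigma$, every locational alternative and every $k=o(N)$, there is $c>0$ such that $\Pr(R_w-\mathbf E_0R_w\ge ckN)\to1$. In particular, $Z_w\to\infty$ in probability.*

The shift need not be smooth, and $P$ and $Q$ may be equivalent or singular. The proof, in Appendix B, replaces the density theorem by reflections of single coordinates.

### 4.2 Scale alternatives

**Theorem 4.2.** *Under a scale alternative with $v>1$, $Z_w\to\infty$ in probability in each of the following cases:*

(i) *$\Sigma$ is arbitrary and $v>2(1-\kappa)/(1+\kappa)$, where $\kappa=\liminf\log k/\log N$;*

(ii) *$\Sigma$ satisfies (1) with $\alpha\ge2$, and $k=o(N)$ is arbitrary.*

Case (ii) covers both scenarios of Section 2. In scenario 1 the weighted and unweighted tests coincide.

For the proof, fix $\delta\in(0,1)$ and define $r\to\infty$ by $e^{-r}=\delta k/N$. For integers $0\le i\le\sqrt r$, let $B_i(x)$ be the ball centered at $x$ with $P(B_i(x))=e^{i-r}$. Put
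$$f_i(x)=\min\{1,\;e^rQ(B_i(x))\},\qquad \beta=\int f_0\,dQ.$$
The number $\beta$ measures how often sample 2 can compete with sample 1 near one of its own points. The next two propositions hold for every $\Sigma$ and every scale alternative with $v>1$.

**Proposition 4.3.** $\mathbf E R_{12}=o(kN\beta)$.

**Proposition 4.4.** *If $\sqrt{kN}\,\beta\ge N^\varepsilon$ for some $\varepsilon>0$ and all large $N$, then*
$$\liminf\Pr\big(R_2\ge\tfrac12\delta q^2kN\beta\big)\ge1-4\delta.$$

They are proved in Appendices C and D. The first compares the two kinds of rare edges without evaluating either probability. The second shows that the edges within sample 2 actually appear, and are not an artifact of hubs too rare to be sampled.

*Proof of Theorem 4.2.* By (2), Lemma 2.1 and the two propositions, it suffices to check the hypothesis of Proposition 4.4 for each $\delta$.

Lemma A.2(b) gives $\beta\ge e^{-r/v-o(r)}$. Hence
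$$\sqrt{kN}\,\beta\ge N^{(1+\kappa)/2-(1-\kappa)/v-o(1)},$$
which proves (i).

Under (1), Lemma A.2(c) gives $\beta\ge\exp\{-(\chi_\alpha(v)-1)_+r-o(r)\}$. Evaluating $\chi_\alpha$ at its maximum,
$$(\alpha-1)\log\chi_\alpha(v)\le-\log(1-\alpha^{-1})+\alpha\log(1-\alpha^{-2})\le\frac1{2\alpha(\alpha-1)}.$$
For $\alpha\ge2$ we obtain $\chi_\alpha(v)\le e^{1/4}<1.3$. Thus $\sqrt{kN}\,\beta\ge N^{1/5}$ for large $N$, which proves (ii). ∎

### 4.3 The choice of $k$

A single covariance operator shows that Theorem 4.2(i) is sharp for every $\kappa<1/3$.

**Theorem 4.5.** *Let $\gamma_j=1/\{j\log^2(j+1)\}$ and $h=0$. Suppose that $\log k/\log N\to\kappa<1/3$ and $1<v<2(1-\kappa)/(1+\kappa)$. Then $R_{12}+R_2=o_P(\sqrt{kN})$, and $Z_w\to0$ in probability.*

The proof is in Appendix E.

*Proof of Theorem 3.1.* Part (i) follows from Theorems 4.1 and 4.2(i), because $2(1-\kappa)/(1+\kappa)\le1$ when $\kappa\ge1/3$.

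For (ii), Theorem 2.2 and its version with the samples exchanged exclude every subsequential limit of $a_N$ other than $1-\lambda$.

Suppose that $\log k/\log N\to\kappa<1/3$ along a subsequence. After passing to a further subsequence, and exchanging the samples if necessary, we may assume $a_N\le q$. Under an alternative from Theorem 4.5,
$$R(a_N)-\mathbf E_0R(a_N)=R_w-\mathbf E_0R_w+(a_N-q)(kn-R_{12}-R_2)\le o_P(\sqrt{kN}).$$
By Lemma 2.1, the power tends to zero along this subsequence. ∎

## 5 Relation between the $k$-NN graph and the $k$-MST

Under (1), nearest neighbors are rarely mutual. This transfers our first-order results to the $k$-MST. If the unused edges become disconnected during its construction, we take a minimum spanning forest.

**Theorem 5.1.** *Assume (1), fix $k$, and compute the statistics on the $k$-MST. Then Theorem 2.2 remains true. Moreover, $Z_w\to\infty$ in probability under every locational alternative, and under every scale alternative with $v>v_\alpha$.*

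The proof is in Appendix F. In particular, when $\lambda<1/2$, the Friedman–Rafsky test has power tending to zero for Brownian motion against $\sigma$ times Brownian motion, for every $1<\sigma<2$.

## 6 Conclusion

For Gaussian functional data, consistency on the $k$-NN graph determines both the weights and the density of the graph. The weights must agree asymptotically with those of Chen, Chen and Su. With their weights, $k\ge N^{1/3-o(1)}$ is necessary and sufficient for detecting all the locational and scale alternatives of Section 2 under all covariance operators.

The results are asymptotic and concern proportional covariance operators. They do not cover a scale change combined with a shift outside the Cameron–Martin space. On the $k$-MST, the behavior of the weighted test for $1<v\le v_\alpha$ remains open, because Theorem 5.1 compares the two graphs only up to $o_P(N)$ edges.

## Appendix A. Ball probabilities and proof of Theorem 2.2

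Let $Y\sim P$ and $F_x(t)=\Pr(\|Y-x\|^2\le t)$. This function is jointly continuous, and strictly increasing in $t\ge0$. With $\sigma=\sqrt v$, the same ball has $Q$-measure $F_{(x-h)/\sigma}(t/v)$.

For $\theta>0$, write
$$\xi_j=\frac{x_j}{\sqrt{\gamma_j}},\qquad w_j=w_j(\theta)=\frac{\theta\gamma_j}{1+\theta\gamma_j},\qquad M=\sum_jw_j^2\xi_j^2.$$
Gaussian integration and differentiation give
$$\begin{aligned}
L_x(\theta)&:=-\log\mathbf Ee^{-\theta\|Y-x\|^2/2}=\tfrac12\sum_j\{\log(1+\theta\gamma_j)+w_j\xi_j^2\},\\
\rho_x(\theta)&:=L_x(\theta)-\theta L_x'(\theta)=\tfrac12\sum_j\{\log(1+\theta\gamma_j)-w_j\}+\tfrac12M,\\
S(x,\theta)^2&:=-L_x''(\theta)=\sum_j\{\tfrac12\gamma_j^2(1-w_j)^2+\gamma_j(1-w_j)^3x_j^2\}.
\end{aligned}$$
Since $\rho_x'=\theta S^2$, the function $\rho_x$ increases strictly from 0 to $\infty$. For any $r>0$, let $\theta(x,r)$ solve $\rho_x(\theta)=r$. It is the maximizer in
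$$D(x,r):=\max_{\theta>0}\frac{2\{L_x(\theta)-r\}}\theta=\max_{\theta>0}\Big\{\sum_j(1-w_j)x_j^2+\frac{\sum_j\log(1+\theta\gamma_j)-2r}{\theta}\Big\}.\tag{3}$$

We will use two monotonicity properties. The number $\theta(x,r)$ increases with $r$ and decreases with each $|x_j|$. The number $S(x,\theta)$ decreases with $\theta$ and increases with each $|x_j|$.

**Lemma A.1.** *Let $\theta=\theta(x,r)$, $D=D(x,r)$ and $s=\theta S(x,\theta)$. As $r\to\infty$, $s\to\infty$ uniformly in $x$. There is $r_0\ge1$ such that, for all $x$ and $r\ge r_0$,*
$$e^{-r-3\sqrt r}\le F_x(D)\le e^{-r}\le F_x(D+4s/\theta).$$

*Proof.* We have
$$s^2=\sum_j\{w_j^2/2+w_j^2(1-w_j)\xi_j^2\}\le2r.$$
The sum $\sum w_j^2$ diverges as $\theta\to\infty$. If instead $\theta\le\theta_0$, then $s^2\ge(2r-\theta_0\sum\gamma_j)/(1+\theta_0\gamma_1)$. This proves the uniform divergence.

Tilt $P$ by the density
$$K_\theta(x,y)=\exp\{L_x(\theta)-\theta\|x-y\|^2/2\}.$$
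Under the tilted law, the variables $Y_j/\sqrt{\gamma_j}$ are independent $\mathcal N(w_j\xi_j,1-w_j)$. The variable $W=\theta(\|Y-x\|^2-D)/2=r-\log K_\theta(x,Y)$ has mean 0 and variance $s^2$. Its $l$th cumulant, for $l\ge2$, is
$$\tfrac12(l-1)!\sum_jw_j^l\{1+l(1-w_j)\xi_j^2\}\le l!\,s^2.$$
Thus $W/s$ is asymptotically standard normal, uniformly in $x$. Finally,
$$F_x(D+2u/\theta)=e^{-r}\,\mathbf E_{\rm tilt}\big(e^W1\{W\le u\}\big).$$
The upper bound is immediate. The two lower bounds follow by restricting to $-s\le W\le0$ and to $s\le W\le2s$. ∎

Summation by parts gives the following fact. Suppose that $\ell^{-1}\sum_{j\le\ell}\xi_j^2\to a>0$. Consider summable sequences $1\ge c_1\ge c_2\ge\dots\ge0$ whose sums tend to infinity. Then
$$\sum_jc_j\xi_j^2\sim a\sum_jc_j.\tag{4}$$

For a scale alternative, put $H^2=\sum h_j^2/\gamma_j$. Part (c) of the next lemma is a small ball calculation of the kind developed by Dereich (2003).

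**Lemma A.2.** *Consider a scale alternative with $v>1$. Fix $i$ and let $r\to\infty$.*

(a) *$f_i(x)\to0$ for $P$-almost every $x$.*

(b) *$\beta\ge e^{-r/v-o(r)}$.*

(c) *Under (1), $Q(B_i(x))=\exp\{-\chi_\alpha(v)r+o(r)\}$ for $Q$-almost every $x$.*

*Proof.* (a) Take $\theta=\theta(x,r-i)$, which tends to infinity. Lemma A.1 and Markov's inequality give
$$e^rQ(B_i(x))\le\exp\{i+2s+L_x(\theta)-L_{(x-h)/\sigma}(v\theta)\}.$$
Put $y_j=(v-1)\theta\gamma_j/(1+v\theta\gamma_j)$, so that $1-1/v\le y_j/w_j\le v-1$. Bounding the cross term in $h$ by Cauchy–Schwarz,
$$\begin{aligned}L_{(x-h)/\sigma}(v\theta)-L_x(\theta)&\ge\tfrac12\sum_j\{-\log(1-y_j)-w_jy_j\xi_j^2\}-H\sqrt M\\&\ge\tfrac14\sum_jy_j^2-\tfrac12\sum_jw_jy_j(\xi_j^2-1)-H\sqrt M.\end{aligned}$$
By (4), this is eventually at least $c\sum w_j^2$, whereas $s^2=O(\sum w_j^2)$. This proves (a).

(b) Fix $0<\varepsilon<v-1$, let $u=\{2(1+\varepsilon)\gamma_1r\}^{1/2}$, and put
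$$E=\Big\{x:u\le x_1\le u+1,\ \sum_{j\ge2}x_j^2\le1\Big\}.$$
Then $Q(E)=e^{-(1+\varepsilon)r/v+o(r)}>e^{-r}$. A ball of radius 3 centered in $E$ contains $E$, and its $P$-measure is at most $\Pr(Y_1\ge u-3)<e^{-r}$. Hence $f_0=1$ on $E$, and $\beta\ge Q(E)$. Let $\varepsilon\downarrow0$.

(c) Comparison with integrals gives, for some $c_0>0$,
$$\sum_j w_j\sim c_0\theta^{1/\alpha},\qquad\sum_j w_j^2\sim(1-\alpha^{-1})c_0\theta^{1/\alpha},\qquad\sum_j\log(1+\theta\gamma_j)\sim\alpha c_0\theta^{1/\alpha}.$$
If the averages of $\xi_j^2$ tend to $a$, then (4) gives $L_x\sim\frac12c_0(\alpha+a)\theta^{1/\alpha}$ and $\rho_x\sim(1-\alpha^{-1})L_x$. Consequently,
$$\theta(x,r)\sim c_1\Big(\frac r{\alpha+a}\Big)^\alpha,\qquad D(x,r)\sim c_2(\alpha+a)^\alpha r^{1-\alpha},\tag{5}$$
with $c_1,c_2$ independent of $a$.

For $Q$-almost every $x$, we have $a=v$ at $x$ and $a=1$ at $(x-h)/\sigma$. By Lemma A.1, the exponent $r'=-\log Q(B_i(x))$ therefore satisfies
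$$(\alpha+v)^\alpha r^{1-\alpha}\sim v(\alpha+1)^\alpha (r')^{1-\alpha}.$$
This is (c). ∎

We next relate the $f_i$ to the graph. Consider an observation at $x$, from either sample. Let $I$ be the first $i\le\sqrt r$ for which $B_i(x)$ contains $k$ other observations from sample 1, with $I=\infty$ if there is none. The binomial Chernoff bound gives $\Pr(I\ge i)\le C\exp(-ce^i)$ for $i\le\sqrt r+1$.

Given $I=i$, all neighbors of $x$ lie in $B_i(x)$. The expected number from sample 2 is then at most $\min\{k,nQ(B_i(x))\}\le kf_i(x)$. Thus
$$\frac{\mathbf ER_{12}}{kN}\le C\sum_{0\le i\le\sqrt r}\exp(-ce^i)\int f_i\,dP+C\exp(-ce^{\sqrt r}).\tag{6}$$
The same bound holds for $R_2$ with $dQ$ in place of $dP$.

*Proof of Theorem 2.2.* Lemma A.2(a), (6) and dominated convergence give $\mathbf ER_{12}=o(kN)$. Since $\chi_\alpha(v)>1$, part (c) similarly gives $\mathbf ER_2=o(kN)$. Therefore
$$\frac{R(a_N)-\mathbf E_0R(a_N)}{kN}\to a\lambda-a\lambda^2-(1-a)(1-\lambda)^2=(1-\lambda)(a-1+\lambda)<0$$
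in probability. Lemma 2.1 completes the proof. ∎

## Appendix B. Proof of Theorem 4.1

For a fixed point $x$, let $g(x)$ be the expected fraction of its $k$ nearest observations that belong to sample 2. Ties have probability zero, so $g$ is continuous. Deleting a specified observation affects this neighborhood with probability at most $k/\min(m,n)$. Hence
$$\mathbf E(pR_2-qR_{12})=pq\,kN\int g\,d(Q-P)+O(k).$$
By (2) and Lemma 2.1, it suffices to show that $\liminf\int g\,d(Q-P)>0$.

Orient the basis so that all $h_j\ge0$. Write $x_j=h_j/2+\omega_ju_j$, with $u_j\ge0$ and $\omega_j=\pm1$, and put $b_j=h_ju_j/\gamma_j$. The sequence $u$ has the same law under $P$ and $Q$. Given $u$, let $\mathbf E^t$ and $\mathbf{Var}^t$ refer to independent signs with means $t\tanh(b_j/2)$. Then $t=-1$ corresponds to $P$, and $t=1$ to $Q$.

**Step 1: reversing one sign.** We have
$$\Pr(|Y_j-x_j|\le z)=\frac{e^{-x_j^2/(2\gamma_j)}}{\sqrt{2\pi\gamma_j}}\int_{-z}^z\cosh(x_jy/\gamma_j)\,e^{-y^2/(2\gamma_j)}\,dy.\tag{7}$$
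The probability decreases with $|x_j|$, while the integral increases. Conditioning on the other coordinates of $Y$, we see that changing $\omega_j$ from $-1$ to $1$ multiplies $F_x$ pointwise by a factor in $[e^{-b_j},1]$. It multiplies $F_{x-h}$ by a factor in $[1,e^{b_j}]$.

Distances to sample 1 thus increase stochastically, and distances to sample 2 decrease. So the increment $\Delta_jg$ is nonnegative.

Multiplying a distance distribution function by $e^{-b_j}$ amounts to deleting each observation of that sample independently with probability $1-e^{-b_j}$. On average, this removes at most $kb_j$ of the $k$ nearest observations. Applying this comparison to each sample gives
$$0\le\Delta_jg\le\min(1,2b_j)\le5\tanh(b_j/2).$$

**Step 2: the mean difference controls the variance.** Suppose first that all but finitely many signs are frozen. The Efron–Stein inequality and the Margulis–Russo formula give
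$$\mathbf{Var}^tg\le\frac14\sum_j\mathbf E^t(\Delta_jg)^2\le\frac54\sum_j\tanh(b_j/2)\,\mathbf E^t\Delta_jg=\frac52\,\frac{d}{dt}\mathbf E^tg.$$
Let $\Delta=\mathbf E^1g-\mathbf E^{-1}g$. Since $g$ is increasing and takes values in $[0,1]$, a monotone coupling gives $|\mathbf{Var}^tg-\mathbf{Var}^0g|\le2\Delta$. Integrating over $[-1,1]$ yields $2(\mathbf{Var}^0g-2\Delta)\le5\Delta/2$. Hence
$$\mathbf E^1g-\mathbf E^{-1}g\ge\tfrac14\mathbf{Var}^0g.\tag{8}$$
As $\sum u_j^2<\infty$ and $g$ is continuous, (8) extends to all the signs by dominated convergence.

**Step 3: the variance does not vanish.** Choose $j$ with $h_j>0$. Fix $u$ for which $b=b_j$ exceeds a large constant $b_0$ depending only on $\lambda$. Let $x$ have $\omega_j=1$, and obtain $x'$ by reversing this sign. By (7), for all small $t$,
$$F_x(t)\le2e^{-b}F_{x'}(t),\qquad F_{x'-h}(t)\le2e^{-b}F_{x-h}(t).$$
Choose $t_N\to0$ such that $\max\{F_{x'}(t_N),F_{x-h}(t_N)\}=e^{b/2}k/N$.

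For large $N$, one of $x,x'$ is then the center of a ball with mass $e^{b/2}k/N$ under one distribution and at most $2e^{-b/2}k/N$ under the other. By Chebyshev's inequality, this ball contains $k$ observations with probability at least $1-Ce^{-b/2}$. The expected fraction of neighbors from the second distribution is therefore at most $(C+2)e^{-b/2}\le1/4$.

The reflection $y\mapsto h-y$ exchanges $P$ and $Q$. So, among $x,x',h-x,h-x'$, there is eventually a point with $g\le1/4$ and a point with $g\ge3/4$. The law of uniform signs is invariant under these reflections. Averaging over the four points and applying Fatou's lemma gives $\liminf\mathbf{Var}^0g\ge1/32$.

Integrating (8) over $u$, we conclude that
$$\liminf\int g\,d(Q-P)\ge\frac{\Pr(b_j>b_0)}{128}>0.\qquad∎$$

## Appendix C. Proof of Proposition 4.3

Put $\tau=v^{1/4}$. If $X\sim P$, then $h+\tau^2X\sim Q$. We use one factor $\tau$ to enlarge $f_i$ pointwise, and the other to enlarge the probability of the set where it is large.

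Write $z\preceq x$ if $|z_j|\le|x_j|$ for all $j$. Define the increasing envelope
$$\bar f_i(x)=\sup_{z\preceq x}f_i(z).$$
It is a supremum of continuous functions of $x$, so it is lower semicontinuous. For a constant $A$, define the increasing set
$$E_i=\Big\{x:\ \xi_1^2\ge Ai,\quad\sum_{j\le\ell}\xi_j^2\ge\ell/2\ \text{ for all }\ell\ge1\Big\}.$$

**Lemma C.1.** *There is $A=A(v)$ with the following property. For each fixed $\Lambda>1$ and all sufficiently large $r$,*
$$f_0(h+\tau x)\ge\min\{1,\Lambda\bar f_i(x)\}\qquad\text{for all }0\le i\le\sqrt r\text{ and }x\in E_i.$$

*Proof.* Fix $z\preceq x$. Write $f_i(z)=e^{r-r_2}$, so that $r_2\ge r$, and put $r'=\max(r,r_2-\log\Lambda)$. We must show that $f_0(h+\tau x)\ge e^{r-r'}$.

Let $\theta=\theta(x,r-i)$, and evaluate $w_j$, $M$ and $s$ at $(x,\theta)$. Since $x\in E_i$, summation by parts gives $\sum w_j^2\le2M$. Hence $s^2\le2M$, and $M\to\infty$ uniformly by Lemma A.1. Cauchy–Schwarz also gives
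$$\sum_j(1-w_j)|h_jx_j|\le H\sqrt M/\theta.\tag{9}$$

**Step 1: moving from $z$ to $x$.** Define
$$\Gamma(y)=D(y,r-i)-vD(y/\sigma,r_2).$$
Let $t$ be the squared radius of $B_i(z)$. This ball has $Q$-measure at least $e^{-r_2}$. Lemma A.1 and the monotonicity properties give
$$vD((z-h)/\sigma,r_2)\le t\le D(z,r-i)+4s/\theta.$$
Bound the left side from below by using $\theta(z/\sigma,r_2)\ge\theta$ in (3). By (9), it is at least $vD(z/\sigma,r_2)-2H\sqrt M/\theta$. Thus $\Gamma(z)\ge-C\sqrt M/\theta$.

Now move the squared coordinates of $y$ linearly from those of $z$ to those of $x$. By (3), each of the two terms in $\Gamma$ is a maximum of affine functions along this path. Therefore $\Gamma$ is absolutely continuous along it, and its derivative is almost everywhere
$$\sum_j(x_j^2-z_j^2)\big\{w_j(\theta(y/\sigma,r_2))-w_j(\theta(y,r-i))\big\}\ge0.$$
The sign follows from $y/\sigma\preceq y$ and $r_2\ge r-i$. Hence
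$$\Gamma(x)\ge-C\sqrt M/\theta.\tag{10}$$

**Step 2: separating the tilts.** Let $\theta'=\theta(x/\tau,r')\ge\theta$ and $w_j'=w_j(\theta')$. Then
$$\tfrac12(1-\tau^{-2})M\le r'-\rho_{x/\tau}(\theta)=\int_\theta^{\theta'}\psi\,S(x/\tau,\psi)^2\,d\psi\le M\{(\theta'/\theta)^2-1\}.$$
So $\theta'/\theta$ is bounded away from 1 by a constant depending only on $v$. It follows that, for some $c_*=c_*(v)>0$,
$$\theta(\tau^2-1)\sum_j(w_j'-w_j)x_j^2=(\tau^2-1)\Big(1-\frac\theta{\theta'}\Big)\sum_jw_jw_j'\xi_j^2\ge c_*M.\tag{11}$$

**Step 3: moving from $x$ to $h+\tau x$.** Use $\theta$ in (3) to bound $D(h+\tau x,r)$, and $\theta'$ to bound $D(x/\sigma,r_2)$. With (9), this gives
$$\begin{aligned}
D(h+\tau x,r)&\ge D(x,r-i)+(\tau^2-1)\sum_j(1-w_j)x_j^2-\frac{2i+2\tau H\sqrt M}\theta,\\
vD(x/\tau,r')&\le vD(x/\sigma,r_2)+(\tau^2-1)\sum_j(1-w_j')x_j^2+\frac{2v\log\Lambda}\theta.
\end{aligned}$$
Also $S(x/\tau,\theta')\le s/\theta$. Combining these bounds with (10) and (11),
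$$\theta\Big[D(h+\tau x,r)-v\{D(x/\tau,r')+4S(x/\tau,\theta')\}\Big]\ge c_*M-2i-C\sqrt M-2v\log\Lambda.\tag{12}$$

Take $A=16/c_*$. If $w_1\ge1/2$, then $M\ge Ai/4$, so $2i\le c_*M/2$. If $w_1<1/2$, then $\theta<1/\gamma_1$ and $M\ge2(r-i)-C$. Since $i\le\sqrt r$, we again have $2i\le c_*M/2$ for large $r$. Thus (12) is positive for large $r$, uniformly in $i$, $x$ and $z$.

By Lemma A.1, the ball centered at $h+\tau x$ with squared radius $D(h+\tau x,r)$ has $P$-measure at most $e^{-r}$ and $Q$-measure at least $e^{-r'}$. This proves the lemma. ∎

The next inequality is the closure property of distributions with increasing failure rate average (Birnbaum, Esary and Marshall, 1966; Block and Savits, 1976). We include its short proof.

**Lemma C.2.** *If $O$ is open and increasing for $\preceq$, then $\Pr(X\in O)\le\Pr(\tau X\in O)^\tau$.*

*Proof.* The tail $T(u)=\Pr(|X_j|>u)$ is log-concave with $T(0)=1$, so $T(u)^{1/\tau}\le T(u/\tau)$. For a nonnegative increasing function $\psi$, Minkowski's inequality gives
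$$\{\mathbf E\psi(|X_j|)^\tau\}^{1/\tau}\le\int_0^\infty\Pr\{\psi(|X_j|)>u\}^{1/\tau}du\le\mathbf E\psi(\tau|X_j|).$$
For sets depending on finitely many coordinates, induct on their number, taking
$$\psi(u)=\Pr\{(u,\tau X_2,\tau X_3,\dots)\in O\}.$$
A general open increasing set is the increasing union of the sets $\{x:(x_1,\dots,x_\ell,0,\dots)\in O\}$. ∎

*Proof of Proposition 4.3.* By the inequality of Harris (1960), bounded increasing functions of the independent variables $|X_j|$ are nonnegatively correlated. The random walk $\sum_{j\le\ell}(\xi_j^2-1/2)$ has positive drift, so it stays nonnegative with positive probability. Hence $P(E_i)\ge ce^{-Ai}$.

Put $J_i=\mathbf E\min\{1,\Lambda\bar f_i(\tau X)\}$. Lemma C.1 at $x=\tau X$ and Harris's inequality give $\beta\ge P(E_i)J_i$. Splitting according to whether $\bar f_i(X)\le1/\Lambda$, and using Lemma C.2,
$$\int f_i\,dP\le\frac{J_i}\Lambda+\Pr\{\bar f_i(X)>1/\Lambda\}\le\frac{J_i}\Lambda+J_i^\tau\le Ce^{\tau Ai}\Big(\frac\beta\Lambda+\beta^\tau\Big).$$
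Insert this into (6), whose last term is $o(\beta)$ by Lemma A.2(b). We obtain
$$\frac{\mathbf ER_{12}}{kN\beta}\le C(\Lambda^{-1}+\beta^{\tau-1})+o(1),$$
with $C$ independent of $\Lambda$. This proves the claim along subsequences on which $\beta\to0$. Along subsequences on which $\beta$ stays away from zero, it follows from (6) and Lemma A.2(a). ∎

## Appendix D. Proof of Proposition 4.4

We first bound the share of the edges that a small set can receive. Recall the density $K_\theta$ from Appendix A.

**Lemma D.1.** *For all $\theta>0$ and all measurable sets $E,O$,*
$$\int_E\int_OK_\theta(x,y)^{3/4}\,dP(y)\,dP(x)\le\sqrt{P(E)P(O)}.$$

*Proof.* The kernel is a product over the coordinates. By tensorization and Fatou's lemma, it suffices to show that each factor has $L^2$ operator norm at most 1.

Put $t=\theta\gamma_j$, $w=t/(1+t)$ and $b=3t/4$. In standardized coordinates, the corresponding kernel on $L^2(\mathbb R,dx)$ is
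$$\frac{(1+t)^{3/8}}{\sqrt{2\pi}}\exp\Big[-\tfrac12\big\{(\tfrac12+bw)x^2-2bxy+(\tfrac12+b)y^2\big\}\Big].$$
Rescaling $x$ and $y$ by reciprocal factors preserves the norm. We may therefore replace both diagonal coefficients by their geometric mean $a$. Define $u>0$ by
$$u^2=a^2-b^2=\tfrac14+\tfrac b2-\tfrac{bw}4\ge\tfrac14.$$
The symmetric kernel has the positive eigenfunction $e^{-ux^2/2}$, with eigenvalue $(1+t)^{3/8}(a+u)^{-1/2}$. By Schur's test, this eigenvalue bounds the norm.

Since $a\le u+b$ and $u\ge1/2$, we have $2u/(a+u)\ge1/(1+t)$. Therefore
$$\begin{aligned}(a+u)^2&=4u^2+b^2\Big(1+\frac{2u}{a+u}\Big)\ge1+\frac{3t}2+\frac{9t^2}{16}-\frac{3t^2}{16(1+t)}\\&\ge1+\frac{3t}2+\frac{3t^2}8\ge(1+t)^{3/2}.\end{aligned}$$
The eigenvalue is thus at most 1. ∎

**Lemma D.2.** *Let $B_x$ be balls centered at $x$, with measurable radii and $P(B_x)\le b\le1$. Put $\pi=\int P(B_x)\,dP(x)$. Uniformly over these balls and over measurable sets $O$,*
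$$\int P(B_x\cap O)\,dP(x)\le N^{o(1)}\,b^{1/4}\sqrt{\pi P(O)}+CN^{-2}.$$

*Proof.* Points with $\|x\|>N$ or $P(B_x)\le N^{-2}$ contribute at most $CN^{-2}$. Divide the others into at most $C\log N$ classes $E$, on each of which $b'/2<P(B_x)\le b'$ for some $b'\le b$. Since $P(E)\le2\pi/b'$, it suffices to show that
$$\int_EP(B_x\cap O)\,dP(x)\le N^{o(1)}(b')^{3/4}\sqrt{P(E)P(O)}.\tag{13}$$

Let $r_1=\log(1/b')-5\sqrt{\log N}$, so that $r_1\le2\log N$. If $r_1<r_0$, then $b'=N^{-o(1)}$ and (13) is trivial. Otherwise, Lemma A.1 gives $F_x(D(x,r_1))\ge b'$. Hence $\log K_\theta(x,y)\ge r_1$ for $y\in B_x$, where $\theta=\theta(x,r_1)$.

The bounds
$$\tfrac12\{\log(1+\theta\gamma_1)-1\}\le\rho_x(\theta)\le C\theta^2(1+\|x\|^2)$$
show that $N^{-2}\le\theta\le N^5$ for large $N$. Round $\theta$ down to an integer power $\psi$ of $1+1/\log N$. There are at most $C\log^2N$ possible values of $\psi$. Since $\log K_\theta(x,y)$ is concave in $\theta$ and vanishes at 0,
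$$\log K_\psi(x,y)\ge(\psi/\theta)\,r_1\ge r_1-2\qquad(y\in B_x).$$
Thus $1\{y\in B_x\}\le e^{-3(r_1-2)/4}\sum_\psi K_\psi(x,y)^{3/4}$. Lemma D.1 now gives (13). ∎

*Proof of Proposition 4.4.* Let $B_x$ be the largest ball centered at $x$ whose measures under $P$ and $Q$ are both at most $e^{-r}$. Then $Q(B_x)=e^{-r}f_0(x)$, so
$$\pi:=\int Q(B_x)\,dQ(x)=e^{-r}\beta,\qquad n^2\pi=\delta q^2kN\beta.$$
Define the set of hubs
$$O=\big\{y:\ Q\{x:y\in B_x\}>\pi N^{1-\varepsilon/2}\big\}.$$
Markov's inequality gives $Q(O)\le N^{\varepsilon/2-1}$. Lemma D.2 also holds for $Q$, by translation and scaling. Therefore
$$\frac1\pi\int Q(B_x\cap O)\,dQ(x)\le N^{o(1)}\Big(\frac{N^{\varepsilon/2}}{\sqrt{kN}\,\beta}\Big)^{1/2}+o(1)\longrightarrow0.$$

Let $U$ count the ordered pairs $(x,y)$ of distinct observations in sample 2 with $y\in B_x\setminus O$. We have shown that $\mathbf EU\sim n^2\pi$.

Two ordered pairs sharing exactly one observation are both counted with probability at most $\pi(e^{-r}+\pi N^{1-\varepsilon/2})$. Disjoint pairs are independent. Hence
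$$\frac{\mathbf{Var}\,U}{(n^2\pi)^2}\le C\Big(\frac1{n^2\pi}+\frac1{n\beta}+N^{-\varepsilon/2}\Big)\longrightarrow0,$$
and $U/(n^2\pi)\to1$ in probability.

A counted pair $(x,y)$ is an edge unless $B_x$ contains at least $k$ other observations. Given the pair, this has probability at most $Ne^{-r}/k=\delta$. By Markov's inequality, the number of counted pairs that are not edges exceeds $n^2\pi/4$ with probability at most $4\delta$. The proposition follows. ∎

## Appendix E. Proof of Theorem 4.5

Put $\ell=\lfloor\log N/\sqrt{\log\log N}\rfloor$ and $T=\sum_{j>\ell}\gamma_j\sim1/\log\ell$. Then $\gamma_\ell\log N=o(T)$.

For independent standard normal variables $\zeta_j$, Laurent and Massart (2000, Lemma 1) give
$$\Pr\Big\{\Big|\sum_{j>\ell}\gamma_j(\zeta_j^2-1)\Big|>2\sqrt{u\gamma_\ell T}+2u\gamma_\ell\Big\}\le2e^{-u}.$$
Take $u=3\log N$ and apply a union bound. With probability tending to one, the coordinates beyond $\ell$ contribute $(a+a'+o(1))T$ to every squared distance, uniformly over the pairs. Here $a,a'\in\{1,v\}$ are the variance factors of the two observations.

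Partition the first $\ell$ coordinates into cubes of side $\sqrt{\gamma_\ell}$. Their squared diameter is $\ell\gamma_\ell=o(T)$. On the event above, each observation is therefore closer to all sample 1 observations in its cube than to any other observation from sample 2. It follows that $R_{12}+R_2\le kV$, where $V$ counts the observations whose cube contains fewer than $k$ other observations from sample 1.

Let $\pi(x)$ be the $P$-measure of the cube of $x$, and fix $0<b<1/v$. By Chebyshev's inequality, an observation at $x$ is counted by $V$ with probability at most
$$\min\Big\{1,\frac{Ck}{N\pi(x)}\Big\}\le\Big\{\frac{Ck}{N\pi(x)}\Big\}^b.$$
With $\phi$ the standard normal density,
$$\pi(x)\ge\prod_{j\le\ell}\sqrt{\gamma_\ell/\gamma_j}\;\phi(|\xi_j|+1).$$
Since $bv<1$, the expectation of $\phi(|\xi_j|+1)^{-b}$ is a finite constant under both $P$ and $Q$. Moreover,
$$\prod_{j\le\ell}\frac{\gamma_j}{\gamma_\ell}\le\prod_{j\le\ell}(\ell/j)^3\le e^{3\ell}.$$
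Hence $\mathbf EV\le C^\ell N(k/N)^b$, with $C^\ell=N^{o(1)}$, and
$$\frac{k\,\mathbf EV}{\sqrt{kN}}\le N^{(1+\kappa)/2-b(1-\kappa)+o(1)}.$$
The exponent is negative when $b$ is close enough to $1/v$. Equation (2) and Lemma 2.1 complete the proof. ∎

## Appendix F. Proof of Theorem 5.1

We first show that the $k$-NN graph of a single sample of size $m$ from $P$ has $o_P(m)$ mutual pairs. The argument is that a selected neighbor is more central than a typical observation. Chen (2026) uses the same idea for isotropic vectors.

Let $\ell=\lfloor\log m\rfloor$ and $r_1=(1-\varepsilon)\log m$, where $0<\varepsilon\le1/2$. Fix $x$ for which the averages of $\xi_j^2$ tend to 1, and take $\theta=\theta(x,r_1)$. By (5), eventually $w_j(1-w_j)\ge c$ for $\ell<j\le2\ell$, with $c$ independent of $x$ and $\varepsilon$. Define
$$E=\Big\{y:\sum_{\ell<j\le2\ell}y_j^2/\gamma_j\ge(1-c/2)\ell\Big\}.$$
Then $P(E)\to1$. Under the tilted law $K_\theta(x,y)\,dP(y)$, the sum defining $E$ has mean
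$$\sum_{\ell<j\le2\ell}(1-w_j+w_j^2\xi_j^2)\le(1-c+o(1))\ell.$$
By Gaussian concentration for the Euclidean norm, the tilted probability of $E$ is eventually at most $m^{-c'}$, with $c'>0$ independent of $\varepsilon$.

Let $B$ be the ball at $x$ with squared radius $D(x,r_1)$. By Lemma A.1, $mP(B)\to\infty$, so $B$ contains the $k$ neighbors of $x$ with probability tending to one. Since $K_\theta\ge e^{r_1}$ on $B$, choosing $\varepsilon<c'$ gives
$$mP(B\cap E)\le m^{\varepsilon-c'}\to0.$$
Thus all but $o_P(m)$ observations lie in $E$ and have all their neighbors outside $E$. No two such observations are mutual neighbors, which proves the claim. By translation and scaling, it also holds for $Q$.

A within-sample pair that is mutual in the pooled graph is also mutual in its own sample. There are therefore $o_P(N)$ such pairs.

Each successive minimum spanning forest contains the shortest unused edge at every node. Hence the $k$-MST contains every $k$-NN edge, with its direction ignored. Consequently,
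$$R_j^{\rm MST}\ge R_j^{\rm NN}-o_P(N),\qquad j=1,2.\tag{14}$$

In the setting of Theorem 2.2, the number of mutual between-sample pairs is at most $R_{12}=o_P(N)$. The undirected $k$-NN graph then has $kN-o_P(N)$ edges, while the $k$-MST has at most $kN$. The two graphs thus differ by $o_P(N)$ edges. Their counts and permutation means have the same first-order limits, and the $k$-MST has maximum degree $o_P(N)$. Its permutation variances are therefore $o_P(N^2)$, as in Lemma 2.1, and Theorem 2.2 carries over.

Finally, $\mathbf E_0R_w$ is proportional to the number of edges, so it is no larger on the $k$-MST than on the directed $k$-NN graph. On the $k$-MST, $\mathbf{Var}_0R_w=O(N)$ by Chen, Chen and Su (2018, Theorem 3.1). For locational alternatives, the result now follows from (14) and Theorem 4.1. For $v>v_\alpha$, Lemma A.2(c) gives $\beta\to1$, and the result follows from (2), (14) and Propositions 4.3 and 4.4. ∎
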